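\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\inte}{int}

\title{\LARGE\bf On making the whole safe set a domain of attraction of the CBF-QP, with an application to tumor dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic program (QP) with a control barrier function (CBF) constraint makes a stabilizing controller safe, but may destroy its convergence. We determine when convergence can be restored by choosing the barrier function alone. The system is control-affine with a convex input set, and the nominal controller, the positive definite weight and the class $\mathcal K$ function are fixed. We prove that a compact safe set with a smooth strict CBF admits a barrier that stabilizes all of it if and only if two conditions hold. First, no trajectory stays on its boundary forever. Second, some continuous safe stabilizer equals the nominal controller near the equilibrium and pushes at an acute angle to it at every other state where the system can be held at rest. The first condition disappears if the set may be shrunk slightly. For linear systems with unconstrained inputs, a separation principle follows: one cost, built from a quadratic control Lyapunov function and Sontag's formula, serves every open convex state constraint and attains any compact set of safely steerable states. We also treat two classes of nonlinear systems and a 3D tumor model. These are existence results, and the barriers need not be concave.
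\end{abstract}

\section{Introduction}
A control Lyapunov function (CLF) \cite{artstein} yields a stabilizing feedback through Sontag's formula \cite{sontag}. A control barrier function (CBF) expresses safety as an affine constraint on the input. The CBF-QP \cite{ames} combines the two by returning the safe input closest to a nominal stabilizing one. It needs no slack variable and leaves the nominal controller untouched near the equilibrium. However, controllers of this kind can create undesired equilibria and limit cycles \cite{reis,tan,mestres}.

Estimates of the domain of attraction (DOA) therefore usually rest on \emph{control sharing}, also called compatibility: at each state of the estimate, one input must satisfy both the CLF and the CBF inequality \cite{cortez,wang}. Van Gemert, Lazar and Weiland \cite{source} proposed to encode the CLF in a state-dependent weight of the CBF-QP. Their DOA estimate is the safe part of a CLF sublevel set on which control sharing holds. This property can fail even for convex functions and linear systems \cite{grammatico}.

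Guarantees on an entire safe set are available in special settings. These include sublevel sets of a nominal Lyapunov function and certain planar systems \cite{mestres}, and linear systems with affine barriers \cite{affine,multi,kiss,lawan}. Converse theorems \cite{converse,quartz} provide joint certificates of safety and stability, but do not concern the CBF-QP of a prescribed nominal controller. Closest to our question, Chen, Mestres, Cort\'es and Dall'Anese \cite{chen} showed that the equilibria and the boundary dynamics do not depend on which CBF describes a given safe set. They also observed in examples that the DOA does.

In this paper we characterize when some choice of the CBF makes a whole compact safe set a DOA (Theorem~\ref{th:main}). Control sharing is not required. Apart from the boundary dynamics and a neighborhood of the equilibrium, the nominal controller matters only at the \emph{rest states}, where some input gives zero velocity. For a single-input system these typically form a curve. The characterization also explains the weight of \cite{source} (Corollary~\ref{cor:weight}).

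We then verify the condition on the rest states for broad classes of systems. For linear systems with unconstrained inputs, the cost can be designed before the convex state constraint is known, and the DOA can still contain any compact set of states that open-loop inputs can steer safely to the origin (Theorem~\ref{th:lin}). For single-input systems with connected rest set, and for fully actuated mechanical systems with star-shaped rest set and unconstrained inputs, the CBF-QP recovers any compact part of the DOA of any $C^1$, locally exponentially stabilizing safe controller. There the nominal controller need only decrease a quadratic CLF of the linearization locally and have no second equilibrium (Theorem~\ref{th:nonlin}). Finally, we apply this to the tumor model used in \cite{source}.

\section{Preliminaries}
Smooth means $C^\infty$, homogeneous means positively homogeneous, $\|\cdot\|$ is the Euclidean norm and $\|u\|_Q^2=u^\top Qu$. Consider
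\begin{equation}\label{eq:sys}
\dot x=F(x,u):=f(x)+g(x)u,\qquad u\in\cU,
\end{equation}
where $x\in\R^n$, the maps $f,g$ are locally Lipschitz and $\cU\subseteq\R^m$ is closed and convex. For a feedback $\kappa$ we write $F_\kappa(x)=F(x,\kappa(x))$. We say that $\kappa$ \emph{decreases} $V$ at $x$ if $\nabla V(x)^\top F_\kappa(x)<0$. When solutions are not unique, statements refer to all of them.

The following data are given, on an open set containing the states under discussion:
\begin{itemize}
\item a continuous nominal controller $k$ with values in $\cU$, and a point $x_e$ with $F_k(x_e)=0$; we put $u_e=k(x_e)$;
\item a continuous weight $Q(x)\succ0$;
\item a locally Lipschitz, strictly increasing $\alpha:\R\to\R$ with $\alpha(0)=0$.
\end{itemize}

\begin{definition}
A smooth function $h$ is a (strict) \emph{CBF} if $\cC=\{h\ge0\}$ is compact, $h(x_e)>0$, and for each $x\in\cC$ some $u\in\cU$ satisfies $\nabla h(x)^\top F(x,u)>-\alpha(h(x))$. We call $\cC$ a \emph{safe set} and $h$ a \emph{barrier} of $\cC$.
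\end{definition}
Strictness gives $\nabla h\neq0$ on $\{h=0\}=\partial\cC$. It suffices to define $h$ near $\cC$, since it can then be extended by negative values.

\begin{definition}
Let $\cS$ be an open set containing $x_e$, or a safe set. A continuous $\kappa:\cS\to\cU$ is a \emph{stabilizer on} $\cS$ if $x_e$ is Lyapunov stable for $F_\kappa$ and all solutions starting in $\cS$ remain in $\cS$ and tend to $x_e$. If $\cS$ is a safe set, we also require $F_\kappa$ to point strictly inward on $\partial\cS$.
\end{definition}

\begin{proposition}[\cite{kurzweil,teel}]\label{pr:conv}
Let $x_e$ be asymptotically stable for a continuous vector field on an open set. The set of states from which all solutions tend to $x_e$ is open. It carries a smooth function with compact sublevel sets that vanishes at $x_e$, and is positive with negative derivative along the field elsewhere.
\end{proposition}

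A pair $(x,\bar u)$ with $\bar u\in\cU$ and $F(x,\bar u)=0$ is a \emph{rest pair}, and $x$ is then a \emph{rest state}. For $\dot x=Ax+Bu$ with $\cU=\R^m$, the rest states form the subspace $\cE=\{x:Ax\in\operatorname{im}B\}$. A positive definite $V$ is a CLF of this linear system if $\nabla V^\top Ax<0$ whenever $x\ne0$ and $B^\top\nabla V=0$. Every such CLF therefore satisfies
\begin{equation}\label{eq:nonzero}
B^\top\nabla V(x)\neq0\qquad\text{for }x\in\cE\setminus\{0\}.
\end{equation}
Every quadratic CLF is decreased by some linear gain \cite{boyd}.

Our main example of a nominal controller is Sontag's formula for a CLF $W$ and $\cU=\R^m$. With $a=\nabla W^\top F(x,u_e)$ and $b=g^\top\nabla W$, it reads
\begin{equation}\label{eq:son}
u_{son}=u_e-\frac{a+\sqrt{a^2+\|b\|^4}}{\|b\|^2}\,b,
\end{equation}
with $u_{son}=u_e$ where $b=0$. It decreases $W$, and it is continuous under the small control property \cite{sontag}.

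\subsection{CBF-QP}
Put $J(x,u)=\|u-k(x)\|^2_{Q(x)}$ and
\[
\pi(x,p,r)=\arg\min_{u\in\cU}\{J(x,u):p^\top F(x,u)\le r\}.
\]
The cost is strongly convex, so $\pi$ is single-valued and continuous wherever the inequality is strictly feasible. Every feasible $u$ satisfies
\begin{equation}\label{eq:vi}
(k-\pi)^\top Q\,(u-\pi)\le0 .
\end{equation}

\noindent\textbf{CBF-QP control law:}
\begin{equation}\label{eq:qp}
\phi_h(x)=\pi\big(x,-\nabla h(x),\alpha(h(x))\big).
\end{equation}
This law is continuous near $\cC$, equals $k$ near $x_e$, and renders $\cC$ and $\inte\cC$ invariant. It is locally Lipschitz if $\cU=\R^m$ and $k,Q$ are locally Lipschitz. We call $h$ a \emph{stabilizing barrier} if, under $\phi_h$, the point $x_e$ is Lyapunov stable and attracts all of $\cC$.

On $\partial\cC$ the constraint involves only the normal direction. Hence $\phi_h$ is the same there for all barriers of $\cC$, as noted in \cite{chen}. A \emph{boundary trap} is a closed-loop solution that stays in $\partial\cC$ for all $t\ge0$.

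The S-CBF-QP of \cite{source} uses Sontag's formula and the weight $g^\top\nabla W\nabla W^\top g$. This matrix has rank at most one, so we add a positive definite term to make the minimizer unique.

\subsection{Motivating example and problem statement}\label{sec:ex}
Consider $\dot q=v$, $\dot v=u$ with $q,v,u\in\R^2$, and let
\begin{gather*}
W=\|q\|^2+\|v+Y^\top q\|^2,\quad V=\|q\|^2+\|v+Yq\|_H^2,\\
Y=\begin{bmatrix}1&-2\\2&1\end{bmatrix},\qquad
H=\begin{bmatrix}3&-2\\-2&2\end{bmatrix}.
\end{gather*}
Both are CLFs, since each has derivative $-2\|q\|^2$ where its gradient in $v$ vanishes. Thus a linear gain is a stabilizer on the ellipsoid $\cC=\{V\le4\}$.

At the boundary point $q=(1,0)^\top$, $v=0$ we have $b=\nabla_vW=(2,-4)^\top$ and $\nabla_vV=u_{son}=-b$. The CBF constraint is $b^\top u\ge0$. For $Q=bb^\top+\mu I$ with any $\mu>0$, the CBF-QP therefore returns $u=0$. This point is an undesired equilibrium for every barrier of $\cC$. Theorem~\ref{th:lin} will show that the same cost nevertheless stabilizes safe sets that fill $\cC$ as closely as desired.

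\emph{Problem statement:} Given $k$, $Q$ and $\alpha$, determine which safe sets have a stabilizing barrier. Also determine which compact sets of initial states can be covered by such a safe set within given state constraints.

\section{Main results}
The following property takes the place of control sharing.

\begin{definition}
A stabilizer $\kappa$ on $\cS$ is \emph{aligned} if $\kappa=k$ near $x_e$ and
\begin{equation}\label{eq:al}
(k(x)-\bar u)^\top Q(x)\,(\kappa(x)-\bar u)>0
\end{equation}
for every rest pair $(x,\bar u)$ with $x\in\cS\setminus\{x_e\}$.
\end{definition}

We first study an auxiliary QP that forbids any increase of a function $V$. A smooth $V$ is \emph{adapted} to a safe set $\cC$ if:
\begin{itemize}
\item $V(x_e)=0$, $V=1$ on $\partial\cC$, and $0<V<1$ elsewhere in $\cC$;
\item some continuous $\kappa:\cC\to\cU$, equal to $k$ near $x_e$, decreases $V$ on $\cC\setminus\{x_e\}$.
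\end{itemize}
For such $V$ define
\[
u_V(x)=\pi(x,\nabla V(x),0),\qquad G_V(x)=F(x,u_V(x)).
\]
The feedback $u_V$ is continuous on $\cC$. It equals $k$ near $x_e$ and $\phi_h$ on $\partial\cC$.

A \emph{trap of $V$} is a solution $x:[0,\infty)\to\cC\setminus\{x_e\}$ of $\dot x=G_V(x)$ along which $V$ is constant. Wherever $k$ decreases $V$ we have $u_V=k$. Consequently
\begin{equation}\label{eq:trap}
\nabla V^\top F_k\ge0\quad\text{at every point of a trap of }V.
\end{equation}

\begin{lemma}\label{le:bar}
If $V$ is adapted to $\cC$ and has no trap, then $h=e^{-MV}-e^{-M}$ is a stabilizing barrier of $\cC$ for all sufficiently large $M$.
\end{lemma}
\begin{proof}
The CBF constraint reads $\nabla V^\top F\le r_M$, where $r_M=\alpha(h)e^{MV}/M$. Let $L$ be a Lipschitz constant of $\alpha$ on $[0,1]$. Then $0\le r_M\le L/M$ on $\cC$ and $r_M(x_e)>0$, so $h$ is a CBF.

Choose $c_0>0$ such that $k$ decreases $V$ on $\{0<V\le c_0\}$. There $\phi_h=k$ for every $M$. Hence $x_e$ is stable and attracts $\{V\le c_0\}$.

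Let $\cC_1=\{x\in\cC:V\ge c_0\}$. There are $T,\gamma>0$ such that $V$ drops by at least $2\gamma$ along every solution of $G_V$ that stays in $\cC_1$ on $[0,T]$. Otherwise, the Arzel\`a--Ascoli theorem, applied to ever longer solutions with ever smaller drops, would produce a trap.

As $M\to\infty$, $\phi_h\to u_V$ uniformly on $\cC_1$. By Arzel\`a--Ascoli again, for large $M$ the drop is at least $\gamma$ along every solution of $F_{\phi_h}$ that stays in $\cC_1$ on $[0,T]$. Since $V$ is bounded, every solution in $\cC$ eventually enters $\{V<c_0\}$.
\end{proof}

The next lemma is the central step. Traps may be periodic or chaotic, but in the absence of equilibria they can all be removed together. The idea is to cut small steep steps into $V$, on which the nominal controller descends. This device is in the spirit of the corrugations of convex integration \cite{gromov}.

\begin{lemma}\label{le:saw}
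Let $V$ be adapted to $\cC$, with $G_V\ne0$ on $\cC\setminus\{x_e\}$. Let $0<c<1$, or let $c=1$ and assume that $\cC$ has no boundary trap. Then there are functions $V'$ adapted to $\cC$, arbitrarily close to $V$ in the uniform norm, that have no trap in $\{V'\le c\}$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the set of initial points of traps of $V$ in $\{V\le c\}$. By \eqref{eq:trap}, traps avoid a neighborhood of $x_e$. Limits of traps are therefore traps, and $\Lambda$ is a compact subset of $\inte\cC\setminus\{x_e\}$.

\textbf{Step 1: directions.} For $z\in\Lambda$, the segment from $G_V(z)$ to $F_k(z)$ misses the origin. Indeed, suppose that $F(z,u)=0$ for some $u$ between $u_V(z)$ and $k(z)$. Then $u$ is feasible and costs no more than $u_V(z)$. So $u=u_V(z)$, contrary to $G_V(z)\neq0$.

By separation and compactness, there are finitely many closed balls $D_i\subset\inte\cC\setminus\{x_e\}$ and vectors $\nu_i$ with
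\begin{equation}\label{eq:nu}
\nu_i^\top G_V\ge1,\qquad\nu_i^\top F_k\ge1\qquad\text{on }D_i ,
\end{equation}
and smooth $\chi_i:\R^n\to[0,1]$, supported in $D_i$, such that the interiors of the sets $\{\chi_i=1\}$ cover $\Lambda$.

\textbf{Step 2: perturbation.} For $0<\delta<1$, take a smooth $\delta$-periodic $\beta_\delta\ge0$ with mean $\delta$ and $\beta_\delta(0)\ge1/\delta$. The function $s_\delta(t)=\int_0^t(\beta_\delta(\tau)-\delta)\,d\tau$ satisfies $|s_\delta|\le\delta$. Set
\[
V_\delta(x)=V(x)-\sum_i\chi_i(x)\,s_\delta(\nu_i^\top x).
\]
Uniformly on $\cC$ we have $V_\delta=V+O(\delta)$ and
\begin{equation}\label{eq:grad}
\nabla V_\delta=\nabla V-\sum_i\chi_i\,\beta_\delta(\nu_i^\top x)\,\nu_i+O(\delta).
\end{equation}

Let $\kappa$ be as in the definition of an adapted function, and put $\kappa_\delta=(1-\sqrt\delta)u_V+\sqrt\delta\,\kappa$. This feedback equals $k$ near $x_e$ and decreases $V$ on $\cC\setminus\{x_e\}$. For small $\delta$ and a fixed $\gamma>0$, it satisfies
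\[
\nabla V^\top F_{\kappa_\delta}\le-\gamma\sqrt\delta,\qquad
\nu_i^\top F_{\kappa_\delta}\ge0\qquad\text{on }D_i .
\]
By \eqref{eq:grad}, $\kappa_\delta$ decreases $V_\delta$ for small $\delta$, and $V_\delta$ is then adapted to $\cC$. Since $\kappa_\delta$ is feasible for the QP of $V_\delta$,
\begin{equation}\label{eq:cost}
J(x,u_{V_\delta})\le J(x,\kappa_\delta)\le J(x,u_V)+O(\sqrt\delta).
\end{equation}

\textbf{Step 3: limits of traps.} Suppose that $V_\delta$ has a trap $x_\delta(\cdot)$ in $\{V_\delta\le c\}$ for a sequence $\delta\to0$. These traps avoid a fixed neighborhood of $x_e$, and their inputs are uniformly bounded by \eqref{eq:cost}. Along a subsequence, $x_\delta\to x$ locally uniformly and the inputs converge weakly in $L^2_{\rm loc}$ to some $u$. The system is affine in the input and $\cU$ is closed and convex. Hence $\dot x=F(x,u)$ and $u(t)\in\cU$ almost everywhere.

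Since $V_\delta\to V$ uniformly, $V(x(t))$ is a constant not exceeding $c$. Thus $u(t)$ is feasible for the QP of $V$ at $x(t)$ for almost all $t$. On the other hand, \eqref{eq:cost} and weak lower semicontinuity give
\[
\int_0^TJ(x,u)\,dt\le\int_0^TJ(x,u_V(x))\,dt\qquad\text{for all }T.
\]
Uniqueness of the minimizer yields $u=u_V(x)$ almost everywhere. So $x(\cdot)$ is a trap of $V$, and $x(0)\in\Lambda$.

\textbf{Step 4: contradiction.} For some $i$ and $\tau>0$, the arc $x([0,\tau])$ lies in the interior of $\{\chi_i=1\}$. Along it, $\nu_i^\top x$ grows by at least $\tau$. For small $\delta$, the trap $x_\delta$ therefore contains a point with $\chi_i=1$ and $\nu_i^\top x\in\delta\mathbb Z$. At that point, \eqref{eq:nu} and \eqref{eq:grad} give
\[
\nabla V_\delta^\top F_k\le O(1)-1/\delta<0 .
\]
This contradicts \eqref{eq:trap}. Hence $V'=V_\delta$ works for all small $\delta$.
\end{proof}

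Alignment supplies the hypothesis of Lemma~\ref{le:saw}. Lyapunov functions with a prescribed level set, as needed here, also appear in \cite{quartz}.

\begin{lemma}\label{le:V}
If $\kappa$ is an aligned stabilizer on a safe set $\cC$, then some $V$ adapted to $\cC$ has $G_V\neq0$ on $\cC\setminus\{x_e\}$.
\end{lemma}
\begin{proof}
Apply Proposition~\ref{pr:conv} to a continuous extension of $F_\kappa$. After scaling, this gives a Lyapunov function $V_0<1$ on $\cC$. Let $h_0$ be a barrier of $\cC$. Choose $0<\eta<h_0(x_e)$ such that $\nabla h_0^\top F_\kappa>0$ on $\{0\le h_0\le\eta\}$. Take a smooth nondecreasing $\psi$ with $\psi(0)=0$, $\psi'(0)>0$ and $\psi=1$ on $[\eta,\infty)$, and put
\[
V=1-\psi(h_0)\,(1-V_0).
\]
By the product rule, $\kappa$ decreases $V$ on $\cC\setminus\{x_e\}$, so $V$ is adapted.

Suppose that $G_V(x)=0$ with $x\neq x_e$. Then $(x,u_V(x))$ is a rest pair. As $\kappa(x)$ is feasible, \eqref{eq:vi} contradicts \eqref{eq:al}.
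\end{proof}

We can now answer both parts of the problem.

\begin{theorem}\label{th:main}
Consider system \eqref{eq:sys} with fixed $k$, $Q$ and $\alpha$.

\emph{(i)} A safe set $\cC$ has a stabilizing barrier if and only if it has no boundary trap and there is an aligned stabilizer on $\cC$.

\emph{(ii)} Let $\cX$ be open and $\cD$ compact. A safe set $\cC\subset\cX$ with $\cD\subset\inte\cC$ and with a stabilizing barrier exists if and only if there is an aligned stabilizer on some open set $\Omega$ with $\cD\subset\Omega\subseteq\cX$.
\end{theorem}
\begin{proof}
\textbf{Sufficiency.} For (i), combine Lemmas~\ref{le:V}, \ref{le:saw} (with $c=1$) and \ref{le:bar}.

For (ii), Proposition~\ref{pr:conv} gives a compact Lyapunov sublevel set $\cC_0\subset\Omega$ with $\cD\subset\inte\cC_0$. It is a safe set, and the given feedback is an aligned stabilizer on it. Take $V$ from Lemma~\ref{le:V}, and $c\in(0,1)$ with $V<c$ on $\cD$. Take $V'$ from Lemma~\ref{le:saw}, so close to $V$ that $V'<c$ on $\cD$. Then $\cC=\{x\in\cC_0:V'\le c\}$ is a safe set, and $V'/c$ is adapted to it and has no trap. Lemma~\ref{le:bar} applies.

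\textbf{Necessity.} Let $h$ be a stabilizing barrier of $\cC$. Clearly there is no boundary trap. Consider a rest pair with $x\in\cC\setminus\{x_e\}$. The input $\bar u$ is feasible in \eqref{eq:qp}, and $\phi_h(x)\ne\bar u$ because $x$ is not a closed-loop equilibrium. By \eqref{eq:vi},
\[
(k-\bar u)^\top Q(\phi_h-\bar u)\ge\|\phi_h-\bar u\|_Q^2>0 .
\]
So $\phi_h$ is an aligned stabilizer on $\inte\cC$, which proves necessity in (ii).

For (i) we must also make it point strictly inward. A partition of unity gives a continuous $\kappa_0:\cC\to\cU$ that does so and equals $k$ near $x_e$. For $0<\varepsilon\le1$, the feedback $\kappa=(1-\varepsilon)\phi_h+\varepsilon\kappa_0$ points strictly inward. It equals $k$ on an open neighborhood $\cN$ of $x_e$ that is independent of $\varepsilon$. For small $\varepsilon$, it still decreases the Lyapunov function of $F_{\phi_h}$ from Proposition~\ref{pr:conv} on the compact set $\cC\setminus\cN$. Hence it is a stabilizer on $\cC$.

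Finally, \eqref{eq:al} holds for large $\|\bar u\|$, uniformly in $x\in\cC$ and $\varepsilon$. The remaining rest pairs over $\cC\setminus\cN$ form a compact set, so \eqref{eq:al} persists for small $\varepsilon$.
\end{proof}

\begin{remark}
Both conditions are real restrictions. Let $\dot x=u$ in $\R^2$ with $Q=I$, and let $x^\perp$ be $x$ rotated by a right angle.

For $k=x^\perp+(\|x\|^2-\frac14)x$, the unit disc has a periodic boundary trap. Yet $\kappa=x^\perp-\max\{\frac14-\|x\|^2,\frac18\}x$ is an aligned stabilizer on it. By (ii), the CBF-QP can attract any smaller concentric disc, although $k$ itself attracts only $\|x\|<\frac12$.

For $k=-x$, alignment means that $\|x\|$ decreases. So no safe set and barrier can attract a state unless it is joined to the origin, within the constraints, by a path along which $\|x\|$ decreases.
\end{remark}

The next result shows what a state-dependent weight can contribute.

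\begin{corollary}\label{cor:weight}
Let $\kappa$ be a stabilizer on a safe set $\cC$ that equals $k$ near $x_e$.

\emph{(i)} Let $\nu$ be continuous, with $\nu^\top F_k<0$ and $\nu^\top F_\kappa<0$ at the rest states in $\cC\setminus\{x_e\}$. Then $\kappa$ is aligned for $Q=g^\top\nu\nu^\top g+\varepsilon I$ and all small $\varepsilon>0$.

\emph{(ii)} Some weight makes $\kappa$ aligned if and only if the segment from $F_k(x)$ to $F_\kappa(x)$ misses the origin for all $x\in\cC\setminus\{x_e\}$.
\end{corollary}
\begin{proof}
In (i), the left side of \eqref{eq:al} equals
\[
(\nu^\top F_k)(\nu^\top F_\kappa)+\varepsilon(k-\bar u)^\top(\kappa-\bar u).
\]
The first term is positive. The second can be negative only within a compact set of rest pairs that stays away from $x_e$. This proves (i).

In (ii), a rest input between $k$ and $\kappa$ violates \eqref{eq:al} for every weight. If there is none, apply (i) with $\nu=-\|F_\kappa\|F_k-\|F_k\|F_\kappa$.
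\end{proof}

For $\nu=\nabla W$, the weight in (i) is that of \cite{source}, regularized. With it, the safe stabilizer has to decrease $W$ \emph{only at rest states}.

\subsection{A separation principle for linear systems}
We need to attach the nominal controller to a given stabilizer near $x_e$. The following lemma is a version of the uniting results in \cite{andrieu,benachour}.

\begin{lemma}\label{le:unite}
Let $f,g$ be $C^1$, $(x_e,u_e)=(0,0)$ and $0\in\inte\cU$, and let $(A,B)$ be the linearization. For $\theta\in[0,1]$ and $x\neq0$, let $V_\theta(x)>0$ be smooth in $(\theta,x)$ and homogeneous of degree two in $x$. Let $\kappa_\theta(x)$ be continuous in $(\theta,x)$ and homogeneous of degree one in $x$, with
\[
\nabla V_\theta^\top(Ax+B\kappa_\theta)<0 .
\]
Let $\kappa_s$ be a stabilizer on $\cS$. Assume that, in a punctured neighborhood of $0$, $k$ decreases $V_0$ and $\kappa_s$ decreases $V_1$. Then there is a stabilizer $\kappa$ on $\cS$ that equals $k$ near $0$. Each value $\kappa(x)$ is a convex combination of $k(x)$, $\kappa_s(x)$ and some $\kappa_\theta(x)$.
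\end{lemma}
\begin{proof}
Choose a small sublevel set $\mathcal V\subset\inte\cS$ of $V_1$ on which both local assumptions hold, $\kappa_\theta\in\cU$, and $\nabla V_\theta^\top F_{\kappa_\theta}\le-\gamma\|x\|^2$ for some $\gamma>0$ and all $\theta$. This is possible by homogeneity and compactness. Choose $r>0$ with $\{\|x\|\le2r\}\subset\inte\mathcal V$.

Let $\vartheta:\R\to[0,1]$ be smooth, zero on $(-\infty,-1]$ and one on $[0,\infty)$. Put
\[
\theta(x)=\vartheta\big(\varepsilon\ln(\|x\|/r)\big),\qquad V(x)=V_{\theta(x)}(x).
\]
Then $\nabla V=\nabla V_\theta+O(\varepsilon\|x\|)$, so $\kappa_{\theta(x)}(x)$ decreases $V$ on $\mathcal V\setminus\{0\}$ for small $\varepsilon$.

Using convex combinations, pass from this feedback to $k$ in the ball where $V=V_0$, and to $\kappa_s$ on $r\le\|x\|\le2r$, where $V=V_1$. The result decreases $V$ on $\mathcal V\setminus\{0\}$ and keeps $\mathcal V$ invariant. It equals $\kappa_s$ outside $\mathcal V$, so every solution reaches $\mathcal V$.
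\end{proof}

In the next theorem, neither $k$ nor $Q$ depends on the state constraint. The nominal controller may be Sontag's formula or any stabilizing linear gain.

\begin{theorem}\label{th:lin}
Consider $\dot x=Ax+Bu$ with $\cU=\R^m$, $\operatorname{rank}B=m$ and $x_e=0$. Suppose that $k$ decreases $W=x^\top Px$, $P\succ0$, at all $x\neq0$. Let
\[
Q=\lambda B^\top\nabla W\nabla W^\top B+\mu B^\top PB,\qquad\lambda\ge0,\ \mu>0 .
\]
Let $\cX\ni0$ be open and convex. Let $\cD$ be a compact set such that, from each of its points, some input keeps the state in $\cX$ and drives it asymptotically to $0$. Then some safe set $\cC$ with $\cD\subset\cC\subset\cX$ has a stabilizing barrier.
\end{theorem}
\begin{proof}
Change coordinates so that $P=I$. Let $\Pi$ and $R$ be the orthogonal projectors onto $\cB=\operatorname{im}B$ and $\cE^\perp$, respectively.

\textbf{Step 1: a path of convex CLFs.} We work with convex conjugates, as in \cite{goebel}. Choose a ball $\{\|x\|\le r\}\subset\cX$. A linear gain that decreases $W$ keeps this ball invariant. Hence the safely steerable states form an open set, and their trajectories can be taken to decay exponentially. Choose finitely many such trajectories $x_j(\cdot)$ so that $\cD$ lies in the interior of the convex hull of the points $x_j(0)$.

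For $\ell\ge3$ and $s_+=\max\{s,0\}$, define $\sigma\ge0$ by
\[
\sigma(p)^\ell=r^\ell\|p\|^\ell+\sum_j\int_0^\infty\big(p^\top x_j(t)\big)_+^\ell\,dt .
\]
The function $\sigma$ is sublinear, so it is the support function of a convex body $\mathcal Z$. As $\ell\to\infty$, it converges to the support function of the convex hull of the ball and the trajectories. This hull is compact in $\cX$. Fix $\ell$ so large that $\cD\subset\inte\mathcal Z$ and $\mathcal Z\subset\cX$.

If $p\ne0$ and $B^\top p=0$, then $p^\top Ap<0$ and $p^\top Ax_j=p^\top\dot x_j$. Therefore
\begin{equation}\label{eq:dual}
\begin{split}
p^\top A\,\nabla(\sigma^\ell)(p)={}&\ell r^\ell\|p\|^{\ell-2}p^\top Ap\\
&-\textstyle\sum_j\big(p^\top x_j(0)\big)_+^\ell<0 .
\end{split}
\end{equation}
For $p\neq0$, the Hessian of $\sigma^\ell$ is positive definite. So is that of $\sigma^2$, since both are positive combinations of the semidefinite matrices $\nabla^2\sigma$ and $\nabla\sigma\nabla\sigma^\top$. These strict properties and the two inclusions survive $C^2$-small changes of $\sigma$ on the unit sphere. We may thus take $\sigma$ smooth away from $0$.

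Let $V_\theta$ be the convex conjugate of $\frac12((1-\theta)\|p\|^2+\theta\sigma(p)^2)$. It is strictly convex, homogeneous of degree two, and smooth in $(\theta,x)$ with positive definite Hessian for $x\ne0$. The relation $p=\nabla V_\theta(x)$ is equivalent to $x=(1-\theta)p+\theta\sigma(p)\nabla\sigma(p)$. By \eqref{eq:dual}, each $V_\theta$ is a CLF. Moreover, $V_0=W/2$ and $\mathcal Z=\{V_1\le\frac12\}$.

We now deform these CLFs near $\cE$, so that the velocity $-\Pi x$ decreases them on $\cE\setminus\{0\}$. If $\cE\subseteq\cB$, this already holds by Euler's identity, and Steps 2 and 3 can be skipped with $\tilde V_\theta=V_\theta$.

\textbf{Step 2: the deformation to first order.} Put $\cE_0=\cE\cap\cB$. For $x\in\cE\setminus\cE_0$, let $y_\theta(x)\ne0$ minimize $V_\theta$ over $x+\cB$. It depends smoothly on $(\theta,x)$, and $y_\theta\notin\cE$ by \eqref{eq:nonzero}. The vector $w_\theta=x-y_\theta$ satisfies $w_0=\Pi x$ and, by convexity,
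\begin{equation}\label{eq:w}
\nabla V_\theta(x)^\top w_\theta\ge V_\theta(x)-V_\theta(y_\theta)>0 .
\end{equation}
Define the matrix
\[
N_\theta(x)=\frac{(\partial_\theta y_\theta)(Ry_\theta)^\top}{\|Ry_\theta\|^2}.
\]
Its range lies in $\cB$, it vanishes on $\cE$, and $N_\theta w_\theta=\partial_\theta w_\theta$. It depends on $x$ only through the ray of $x$ in $\cE/\cE_0$, so $\|N_\theta\|\le c_1$ for a constant $c_1$.

Let $\xi:\cE\setminus\{0\}\to[0,1]$ be smooth and homogeneous of degree zero. Choose it to vanish near $\cE_0\setminus\{0\}$ and to equal one where $\operatorname{dist}(x,\cE_0)\ge\eta\|x\|$. Solve
\[
\partial_\theta\Phi_\theta=\xi N_\theta\Phi_\theta,\qquad\Phi_0=I .
\]
Then $\|\Phi_\theta(x)\|\le e^{c_1}$, and $\Phi_\theta(x)$ fixes every vector of $\cE$.

Where $\xi=1$ we get $\Phi_\theta\Pi x=w_\theta$. Elsewhere, $x$ is within $\eta\|x\|$ of $\cE_0$, whose vectors are fixed by both $\Pi$ and $\Phi_\theta$. There $\Phi_\theta\Pi x=x+O(\eta\|x\|)$. Using \eqref{eq:w} and $\nabla V_\theta^\top x=2V_\theta$, we can fix $\eta$ so small that
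\begin{equation}\label{eq:Phi}
\nabla V_\theta(x)^\top\Phi_\theta(x)\Pi x>0\quad\text{on }\cE\setminus\{0\},\text{ for all }\theta .
\end{equation}

\textbf{Step 3: the deformation.} Let $\chi:\R\to[0,1]$ be smooth, one near $0$ and zero on $[1,\infty)$. For $0<\varepsilon<1$ define
\[
Z_\theta(x)=\chi\Big(\frac{\|Rx\|}{\varepsilon\|x\|}\Big)\,\big[(\xi N_\theta)(x-Rx)\big]\,Rx
\]
on the cone $\mathcal G=\{\|Rx\|\le\varepsilon\|x\|\}$, and $Z_\theta=0$ outside it. This field is smooth on $\R^n\setminus\{0\}$ and homogeneous of degree one. It takes values in $\cB$ and satisfies $\|Z_\theta\|\le c_1\varepsilon\|x\|$. On $\cE\setminus\{0\}$ it vanishes and has Jacobian $\xi N_\theta$.

Let $T_\theta$ be its flow in the time $\theta$, with $T_0=\mathrm{id}$. These homogeneous diffeomorphisms preserve $\mathcal G$ and are the identity outside it. They fix the points of $\cE\setminus\{0\}$, where $DT_\theta=\Phi_\theta$. They also preserve each coset of $\cB$, so $DT_\theta\,\cB=\cB$.

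Put $\tilde V_\theta=V_\theta\circ T_\theta$. For small $\varepsilon$, \eqref{eq:nonzero} gives $B^\top\nabla V_\theta\ne0$ on $\mathcal G\setminus\{0\}$ for all $\theta$. Hence $B^\top\nabla\tilde V_\theta\neq0$ there, while $\tilde V_\theta=V_\theta$ outside $\mathcal G$. Each $\tilde V_\theta$ is thus a CLF. By \eqref{eq:Phi}, $\nabla\tilde V_\theta^\top\Pi x>0$ on $\cE\setminus\{0\}$. Also, $T_1(x)=x+O(\varepsilon\|x\|)$.

\textbf{Step 4: alignment.} For small $\varepsilon$, the open set $\Omega=\{\tilde V_1<\frac12\}$ satisfies $\cD\subset\Omega\subset\cX$. Choose a matrix $K_{\cE}$ with $(A+BK_{\cE})x=-\Pi x$ on $\cE$. This gain decreases every $\tilde V_\theta$ in a conical neighborhood of $\cE\setminus\{0\}$. A partition of unity on the product of $[0,1]$ and the unit sphere gives homogeneous feedbacks $\kappa_\theta$ that decrease $\tilde V_\theta$ and equal $K_{\cE}x$ on $\cE$.

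Lemma~\ref{le:unite}, with $\kappa_s=\kappa_1$, yields a stabilizer on $\Omega$ that equals $k$ near $0$. On $\cE$ it is a convex combination of $k(x)$ and $K_{\cE}x$, so it suffices to check \eqref{eq:al} for these two inputs. For $k$ it holds because $F_k\ne0$. At a rest pair with $x\ne0$ we have $B(k-\bar u)=F_k\in\cB$ and $B(K_{\cE}x-\bar u)=-\Pi x$. Therefore
\[
(k-\bar u)^\top Q(K_{\cE}x-\bar u)=-(x^\top F_k)\big(4\lambda\|\Pi x\|^2+\mu\big)>0 .
\]
Theorem~\ref{th:main}(ii) completes the proof.
\end{proof}

The theorem applies to the example of Section~\ref{sec:ex}, with $\cX$ the interior of the ellipsoid. That example also shows that a prescribed convex safe set cannot always be kept exactly.

\subsection{Nonlinear systems}
For two classes of nonlinear systems, alignment can be achieved for every weight.

\begin{theorem}\label{th:nonlin}
Let $f,g$ be $C^1$ and $u_e\in\inte\cU$. Suppose that some $C^1$ feedback is a stabilizer on an open set $\Omega$, with Hurwitz closed-loop Jacobian at $x_e$. Suppose that $F_k\ne0$ on $\Omega\setminus\{x_e\}$, and that $k$ decreases a quadratic CLF of the linearization in a punctured neighborhood of $x_e$. Assume one of the following.

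\emph{(a)} $m=1$, and the rest states in $\Omega$ form a connected set on which $g\ne0$.

\emph{(b)} $\cU=\R^m$, the system is $\dot q=v$, $\dot v=f_2(q,v)+g_2(q,v)u$ with $g_2$ invertible, and $\{q:(q,0)\in\Omega\}$ is star-shaped about the equilibrium position.

Then, for every $Q$ and $\alpha$, each compact $\cD\subset\Omega$ lies in a safe set $\cC\subset\Omega$ that has a stabilizing barrier.
\end{theorem}
\begin{proof}
Shift $(x_e,u_e)$ to $(0,0)$. Let $x^\top P_0x$ be the given CLF, and let $K_0$ be a gain that decreases it for the linearization. Let $K_1$ be the Jacobian of the given stabilizer at $0$, and let $P_1$ be a Lyapunov matrix of $A+BK_1$. The Lyapunov inequality is linear in $(P^{-1},KP^{-1})$ \cite{boyd}. Interpolating in these variables gives a path $V_\theta=x^\top P_\theta x$, $\kappa_\theta=K_\theta x$ as in Lemma~\ref{le:unite}. We obtain a stabilizer $\kappa$ on $\Omega$ that equals $k$ near $0$.

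\textbf{Case (a).} The rest input $\bar u(x)$ is unique and continuous on the rest set. The product $(k-\bar u)(\kappa-\bar u)$ vanishes only at $0$, since neither closed loop has another equilibrium. It is nonnegative near $0$. The part of the rest set where it is negative is therefore both open and closed, hence empty. So $\kappa$ is aligned, and Theorem~\ref{th:main}(ii) applies.

\textbf{Case (b).} Let $V$ be the Lyapunov function of $F_\kappa$ from Proposition~\ref{pr:conv}. At a rest state $(q,0)\ne0$, both $\nabla_vV$ and the nominal acceleration are nonzero. Denote their unit directions by $e(q)$ and $d(q)$. For some $r,\gamma>0$ we have $e^\top d<0$ on $0<\|q\|\le2r$, and $e^\top d\le-3\gamma$ on $r\le\|q\|\le2r$. Let $\tilde d$ be a smooth unit vector field within $\gamma$ of $d$.

Choose a smooth radial map $q\mapsto q_0$ with $\|q_0\|\le\|q\|$, such that $q_0=q$ for $\|q\|\le r$ and $r\le\|q_0\|\le2r$ otherwise. Put $q_\theta=(1-\theta)q_0+\theta q$. These points are rest positions in $\Omega$ by star-shapedness.

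For a smooth path of unit vectors $a_\theta$, the equation
\[
\partial_\theta O_\theta=\big((\partial_\theta a_\theta)a_\theta^\top-a_\theta(\partial_\theta a_\theta)^\top\big)O_\theta,\qquad O_0=I,
\]
defines rotations with $O_\theta a_0=a_\theta$. Apply this to $e(q_\theta)$ and $\tilde d(q_\theta)$, obtaining $O^e_\theta$ and $O^d_\theta$. Put $S_\theta(q)=O^e_\theta(O^d_\theta)^\top$. Then $S_\theta(q)=I$ if $\theta=0$ or $\|q\|\le r$. Moreover, $e(q)^\top S_1\tilde d(q)=e(q_0)^\top\tilde d(q_0)$. It follows that $e^\top S_1d<0$ for all $q\ne0$.

Choose $c>0$ with $V<c$ on $\cD$. With $\chi$ as in the previous proof, define on $\{V\le2c\}$
\[
\tilde V(q,v)=V\big(q,\,S_{\chi(\|v\|/\varepsilon)}(q)\,v\big)\qquad\text{for }\|v\|\le\varepsilon,
\]
and $\tilde V=V$ otherwise. For small $\varepsilon$, this function is well defined, smooth and uniformly close to $V$. It differs from $V$ only where $\|q\|\ge r$ and $\|v\|\le\varepsilon$, and there $\nabla_vV\neq0$. For fixed $q$, the substitution is a norm-preserving diffeomorphism in $v$. So $\nabla_v\tilde V\neq0$ in this region as well.

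Thus some input decreases $\tilde V$ at every $x\neq0$. The nominal input does so near $0$ and, because $e^\top S_1d<0$, near every other rest state. A partition of unity gives a feedback that decreases $\tilde V$ and equals $k$ near $0$ and at all rest states. For small $\varepsilon$, it is an aligned stabilizer on $\{V<2c,\ \tilde V<c\}\supset\cD$. Theorem~\ref{th:main}(ii) applies.
\end{proof}

The assumption $F_k\ne0$ cannot be removed, since an equilibrium of $F_k$ in $\cC$ remains one under \eqref{eq:qp}. In the following classical setting, no shrinking is needed.

\begin{corollary}
Consider a linear system of any order with $\cU=\R$, $B\neq0$, $x_e=0$, and $k=Kx$ with $A+BK$ Hurwitz. Every safe set of the form $\cC=\{x^\top P_1x\le1\}$, $P_1\succ0$, has a stabilizing barrier.
\end{corollary}
\begin{proof}
By strictness on $\partial\cC$ and homogeneity, $x^\top P_1x$ is a CLF. So a linear gain is a stabilizer on $\cC$. Let $P_0$ be a Lyapunov matrix of $A+BK$. The rest states in $\cC$ form a segment, so the proof of case (a), applied on $\cC$, gives an aligned stabilizer.

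Suppose that there is a boundary trap, and write it as $\dot x=(A+BK)x+Bw$. On its closure $B^\top P_1x\ne0$, since otherwise $x^\top P_1x$ would decrease. By symmetry, assume $B^\top P_1x\ge\gamma>0$. The correction made by the QP then satisfies $w\le0$.

Time averages along a suitable sequence of horizons converge to $\bar x$ and $\bar w\le0$ with
\[
(A+BK)\bar x+B\bar w=0,\qquad B^\top P_1\bar x>0 .
\]
Thus $\bar x\in\cE\setminus\{0\}$. By \eqref{eq:nonzero}, $B^\top P_\theta\bar x$ keeps its sign along the path $P_\theta$ of the previous proof. Hence
\[
\bar x^\top P_0(A+BK)\bar x=-\bar w\,B^\top P_0\bar x\ge0,
\]
which contradicts the choice of $P_0$. Theorem~\ref{th:main}(i) applies.
\end{proof}

\section{Safe stabilization of tumor dynamics}
With the parameters used in \cite{source}, the tumor model of \cite{doban} is
\begin{equation}\label{eq:tumor}
\begin{aligned}
\dot x_1&=0.09\,x_1\big(10-x_1-(0.9+u)x_2\big),\\
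\dot x_2&=x_2(-0.5x_1+0.9x_3),\\
\dot x_3&=0.09\,x_3(10-x_3-0.9x_2).
\end{aligned}
\end{equation}
Here $x_1$ is the tumor population, $x_2$ and $x_3$ are immune populations, and $u\in\R$ is the therapy. The dormancy equilibrium is $x_e=\frac17(45,50,25)^\top$, with $u_e=-0.4$. Positivity and the bound on the tumor size define the region $\Omega=(0,10)\times(0,\infty)^2$. In \cite{source}, convergence under these constraints was illustrated by simulation.

\begin{proposition}
Let $k$ be continuous on $\Omega$, with $x_e$ as its only closed-loop equilibrium there. Suppose that $k$ decreases a quadratic CLF of the linearization in a punctured neighborhood of $x_e$. Then every compact subset of $\Omega$ lies in a safe set $\cC\subset\Omega$ that has a stabilizing barrier.
\end{proposition}
\begin{proof}
We verify the hypotheses of Theorem~\ref{th:nonlin}(a). The input vector field does not vanish on $\Omega$. The rest states are given by $0.9x_3=0.5x_1$ and $0.9x_2=10-x_3$, so they form a segment.

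Put $z=x-x_e$, and choose the smooth feedback that makes $\dot x_1=x_1(10-x_1)(0.5z_2-z_1)$. The closed loop is $\dot x_i=d_i(x_i)(\Gamma z)_i$, where $d_1(s)=s(10-s)$, $d_2(s)=s$, $d_3(s)=0.09s$ and
\[
\Gamma=\begin{bmatrix}-1&0.5&0\\-0.5&0&0.9\\0&-0.9&-1\end{bmatrix}.
\]
The Volterra-type function
\[
V=\sum_{i=1}^3\int_{x_{e,i}}^{x_i}\frac{s-x_{e,i}}{d_i(s)}\,ds
\]
has compact sublevel sets in $\Omega$, and $\dot V=z^\top\Gamma z=-z_1^2-z_3^2$. If $z_1\equiv z_3\equiv0$, the third equation forces $z_2\equiv0$. By LaSalle's principle, the feedback is a stabilizer on $\Omega$. The same argument with $d_i$ frozen at $x_{e,i}$ shows that the closed-loop Jacobian is Hurwitz.
\end{proof}

For example, let $W=z^\top Pz$ be any CLF of the linearization. The rest segment lies on the rest line of the linearization, and $g$ has constant direction. By \eqref{eq:nonzero}, $g^\top\nabla W\ne0$ on this segment except at $x_e$. Sontag's formula \eqref{eq:son} therefore decreases $W$ there and creates no second equilibrium. Any continuous $k$ that agrees with it near $x_e$ and on the segment satisfies the hypotheses, even if $W$ is not a CLF on all of $\Omega$.

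\section{Conclusions}
We gave necessary and sufficient conditions for a compact safe set to become a DOA of the CBF-QP through the choice of the barrier alone. Provided that a safe stabilizer agreeing locally with the nominal controller exists, the only obstructions lie on the boundary and at the rest states. For linear systems with unconstrained inputs and convex state constraints, a regularized form of the weight in \cite{source} attains every compact set of safely steerable states, without a CLF constraint, a slack variable or control sharing.

The constructions have a practical cost that we have not quantified. The barriers may be steep and finely rippled, so the QP may intervene far from the boundary and its input may vary rapidly. Which of these guarantees survive for concave barriers, or under a prescribed bound on the input rate, remains open.

\end{document}
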